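\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\tm}{\mathsf{TM}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\rt}[1]{\textsf{#1}}

\title{Turing Machine Simulation with Transformers\\ at Sublogarithmic Slowdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang showed that a constant bit-size Transformer with a context window of $s+1$ tokens can simulate a space-$s$ multi-tape Turing machine using $O(s^c)$ chain-of-thought tokens per step, for any fixed $c>0$. We lower this cost to $O(\log s/\log\log s)$. The Transformer has one layer of rightmost hard attention, a window of $s$ tokens, and a relative positional encoding with entries in $\{0,1\}$. The new bound is below the logarithmic cost of oblivious simulation, and it is optimal for on-line simulations whose attention pattern does not depend on the data being moved. The proof passes through an automaton that reads its own history at prescribed offsets. The main technical step lets a growing number of memory levels, each moving data adaptively, share a constant number of attention heads.
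\end{abstract}

\section{Introduction}

Chain-of-thought (CoT) generation makes Transformers Turing complete \cite{perez,merrill}. The first proofs let the precision or the embedding dimension grow with the length of the computation. Li and Wang \cite{constant} showed that neither has to grow. Their Transformer has constant bit-size and simulates a time-$t$, space-$s$ Turing machine (TM) with a window of $O(s)$ tokens, spending $O(s)$ tokens on each step. In a second paper \cite{efficient} they reduced the slowdown to $O(s^{6k/K})$, where $k$ is the number of tapes and $K$ is the number of heads times the number of layers. They asked whether it can be made constant. Table~\ref{tab:compare} lists these bounds.

There is a natural obstacle at logarithmic slowdown. If the position read by each head is fixed in advance, as in \cite{constant,efficient}, then a CoT of $T$ tokens is a Boolean circuit of size $O(T)$. A sublogarithmic simulation of that kind would improve the $O(t\log t)$ circuit bound of Pippenger and Fischer \cite{pf}, who also showed that the logarithm is necessary for oblivious on-line simulation. We avoid the obstacle by letting the attention pattern follow the tape heads. The difficulty is that a query of constant size cannot hold an address.

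\begin{table}[h]
\centering
\caption{Resources used to simulate a time-$t$, space-$s$ multi-tape TM on inputs of length $n$, where $n\le s=O(t)$. The constant $c>0$ is arbitrary.}\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
Source & Precision & Dim. & Window & Total CoT\\
\midrule
\cite{perez,merrill} & $O(\log t)$ & $O(1)$ & $n+t$ & $O(t)$\\
\cite{serial} & $O(1)$ & $O(\log t)$ & $O(t\log t)$ & $O(t\log t)$\\
\cite{constant} & $O(1)$ & $O(1)$ & $O(s)$ & $O(ts)$\\
\cite{efficient} & $O(1)$ & $O(1)$ & $s+1$ & $O(ts^c)$\\
\textbf{This paper} & $O(1)$ & $O(1)$ & $s$ & $O(t\log s/\log\log s)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contribution}

\begin{theorem}\label{thm:main}
For every multi-tape Turing machine $\tm$ there is a one-layer constant bit-size Transformer, and for every sufficiently large $s$ a $\{0,1\}$-valued relative positional encoding, with the following property. Suppose that $\tm$ halts on $x$ within time $t$ and space $s$, where $t,s\ge|x|$. Then the Transformer, with context window $s$, outputs $\tm(x)$ after
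\[
O\!\left(s+t\cdot\frac{\log s}{\log\log s}\right)
\]
CoT steps.
\end{theorem}

The term $s$ disappears when $s=O(t)$, which can always be assumed for a given time bound. All parameters, activations and attention scores are integers of $O(1)$ bits. The positional encoding is computable from $\tm$ and $s$, and it does not otherwise depend on $x$, $|x|$ or $t$. As in \cite{efficient}, the slowdown is amortized.

Our heads break ties in favor of the most recent token. The model of \cite{efficient} permits real-valued positional encodings, and with one real coordinate there are no ties at all (Remark~\ref{rem:ties}). The bound therefore holds in that model under every convention for hardmax. We do give up one feature of \cite{efficient}: a head no longer reads at a single fixed offset.

We also prove a matching lower bound for on-line simulations whose attention pattern is independent of the stored data (Theorem~\ref{thm:lower}). It does not rule out faster off-line simulations.

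Like Li and Wang, we go through an intermediate automaton. Ours is a \emph{look-back machine}, which at each step sees the most recent non-empty cell among a fixed set of offsets.

\paragraph{Step 1: From multi-tape TMs to look-back machines.}
We keep the tapes in a hierarchy with fan-out about $(\log s)^{1/9}$, and hence with $O(\log s/\log\log s)$ levels. Each level costs $O(1)$ per simulated step, and all levels share the same constant number of offset sets (Theorem~\ref{thm:step1}).

\paragraph{Step 2: From look-back machines to Transformers.}
Two attention heads implement one offset set, and one token implements one step (Theorem~\ref{thm:step2}). Theorem~\ref{thm:main} is the composition of the two steps.

\subsection{Other related works}

\paragraph{Transformer simulations.}
Several recent papers spend a different resource. Br\"osamle and Eckstein \cite{brosamle} obtain $O(t)$ tokens at low precision with logarithmic depth and width. Zhou and Lu \cite{looped} fold the simulation of \cite{efficient} into a looped Transformer, which emits fewer tokens but still executes its block $O(ts^c)$ times. Li, Mao and Teng \cite{nope} remove the positional encoding, using logarithmic precision and $O(ts)$ tokens.

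\paragraph{Tape reduction and prediction.}
Hierarchical tape simulation is due to Hennie and Stearns \cite{hs}. The closest work in outline is the recent preprint \cite{twotape}, which shows that simulating many tapes on-line by two takes time $\Theta(t\log t/\log\log t)$. It too uses levels of polylogarithmic fan-out and pays separately for failures, and we claim no priority for that outline. Its simulator is a tape machine that can stop and reverse its heads, which is the very ability we have to simulate. The fact that averages of a bounded sequence are predictable at most scales is known from work of Drucker \cite{drucker} and of Qiao and Valiant \cite{qv}.

\paragraph{Combinatorial tools.}
Lemma~\ref{lem:color} is a version over the integers of the Ruzsa--Szemer\'edi graphs of Fischer et al.\ \cite{flnrrs}. The use of such graphs to share a communication channel goes back to Birk, Linial and Meshulam \cite{blm}. Lemma~\ref{lem:circuit} uses Valiant's routing through a random midpoint \cite{valiant}. Our lower bound is an information-transfer argument \cite{pfm,pd}, applied to a multiscale random sequence similar to the one in \cite{qv}.

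\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. Logarithms are binary, and constants may depend on the simulated machine.

\subsection{Multi-tape Turing machines}

We consider deterministic $k$-tape machines with binary inputs that accept or reject. Space is the total number of cells visited. A halted machine is regarded as idling forever. We use one classical result.

\begin{fact}[\cite{pf}]\label{fact:pf}
Suppose a fixed multi-tape TM maps strings of one given length to strings of another given length within $T$ steps, where $T$ is at least both lengths. Then this map has Boolean circuits of size $O(T\log T)$.
\end{fact}

\subsection{Look-back machines}

A \emph{look-back machine} has a finite control, finitely many \emph{tracks}, and finitely many \emph{ports}. A track is a sequence of cells indexed by the integers. Each cell is empty or holds a symbol from a finite alphabet; the blank of a TM is an ordinary symbol. Each port is attached to one track and is given a finite non-empty set $P$ of positive \emph{offsets}.

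Initially, positions $1,\dots,n$ of one track hold the input, and all other cells are empty. At step $i=n+1,n+2,\dots$, each port returns the content of cell $i-d$ for the least $d\in P$ such that this cell is non-empty. It returns ``empty'' if there is no such $d$. From its state and these answers, the control chooses a new state and the contents of position $i$ on all tracks.

The largest offset is the \emph{reach}. Only the offset sets will depend on $s$. Three devices are immediate.
\begin{itemize}
\item A port with one offset is a \emph{delay}. A delay of $O(s)$ steps is a chain of $O(1)$ delays of reach at most $s$.
\item Copying the output of a delay back to its track gives a \emph{loop}, which presents a stored string cyclically.
\item Any string $y_1\cdots y_m$ over a fixed alphabet is available as a \emph{periodic signal}. Write a marker every $m$ steps, alternating between two colors. For each symbol $a$, use a port with offsets $\{d\le m:y_d=a\}\cup\{m+1\}$. At $d\le m$ steps after a marker, this port returns that marker's color exactly when $y_d=a$.
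\end{itemize}

\subsection{Transformer Architecture}

We use the decoder-only model of \cite{efficient}. It consists of a token embedding, layers made of multi-head attention and a ReLU network with residual connections, and a linear output map followed by $\arg\max$. A head at position $i$ gives position $j$ the score
\[
\langle \boldsymbol h_j\boldsymbol K+\pos(i-j),\ \boldsymbol h_i\boldsymbol Q\rangle ,
\]
where $\pos$ is a relative positional encoding. With window $s$, the candidates are the positions $i-s<j\le i$. The head returns $\boldsymbol h_j\boldsymbol V$ for the rightmost candidate of maximum score, a convention studied in \cite{masked}.

\emph{Constant bit-size} means that the number of parameters and their precision are constants. As in \cite{efficient}, $\pos$ belongs to the architecture and may depend on $s$. The prompt is $\vdash x_1\cdots x_n$, with a start token $\vdash$ at position $0$.

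\section{Step I: Simulation of multi-tape TMs by look-back machines}\label{sec:step1}

\begin{theorem}\label{thm:step1}
For every $k$-tape machine $\tm$ there is a look-back machine with the following property. For every sufficiently large $s$, offsets of reach at most $s$ can be chosen so that the machine outputs $\tm(x)$ in $O(s+t\log s/\log\log s)$ steps, whenever $\tm$ halts on $x$ within time $t\ge|x|$ and space $s\ge|x|$.
\end{theorem}

Level $\ell$ of the simulation periodically writes a snapshot of the tapes near the heads. Its snapshots are $R$ times shorter and $R$ times more frequent than those of level $\ell+1$. It must therefore choose among $R$ blocks while paying for only $O(1)$ of them. Three ideas make this possible.
\begin{itemize}
\item \textbf{Tags.} By the way it spreads a block over eight tracks, the writer decides at which offsets the block will be visible. Data can thus be routed adaptively if the route is known when they are written.
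\item \textbf{Prediction.} Routes are chosen by assuming that each head keeps its recent average velocity. A wrong guess is repaired by a slower procedure, and wrong guesses occur at few levels on average.
\item \textbf{Sharing.} Lower levels fall silent while a higher level reads. A parity rule hides what they wrote earlier.
\end{itemize}
The rest of this section is the proof of Theorem~\ref{thm:step1}.

\subsection{Parameters and tools}

Let $R$ be the least integer with $R^9\log R\ge48\log s$, and put
\[
M=R^9,\qquad \delta=3R,\qquad \lambda=R^2,\qquad u=(8\lambda)^{16\lambda}.
\]
Then $u=s^{o(1)}$. Let $L$ be the largest integer with $16u^3MR^L\le s$, and put
\[
g=\Big\lfloor \frac{s}{16uMR^L}\Big\rfloor,\qquad w=ug,\qquad F=8w,\qquad \Lambda=FMR^L.
\]
We have $u^2\le g<Ru^2$, so $\log F=O(R^2\log R)$. For large $s$,
\begin{equation}\label{eq:par}
M=\Theta\Big(\frac{\log s}{\log\log s}\Big),\qquad L\le\frac M{48},\qquad \log^4F=o(M),\qquad \frac s4<\Lambda\le\frac s2 .
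\end{equation}
The next two lemmas are proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:circuit}
Fix a finite alphabet. With suitable offsets, a single look-back machine evaluates any circuit of size $Z\ge2$, with binary gates over that alphabet, in $O(Z\log^3Z)$ steps. Inputs are taken on consecutive steps, and outputs are delivered on consecutive steps. The evaluation can be repeated with any period $m$ exceeding its duration, with reach at most $m+1$.
\end{lemma}

\begin{lemma}\label{lem:color}
There are integers $0\le d_v<u$ and colorings $\chi_v:\mathbb Z\to\{0,\dots,7\}$, indexed by the subsets $v\subseteq[\lambda]$, such that
\[
\chi_v(x)\ne\chi_v(x+d_v-d_{v'})\qquad\text{for all $x$ and all $v'\ne v$.}
\]
A circuit of size $2^\lambda\lambda^{O(1)}$ computes $d_v$ and $\chi_v(x)$ from $v$ and $0\le x<u$.
\end{lemma}

\paragraph{Words and frames.}
Step $n+1$ starts the periodic signals, and we call step $n+2$ time $0$. Time is divided into \emph{frames} of $F$ steps, and each tape into \emph{words} of $F$ cells. For $0\le x<w$, the cells $x,w+x,\dots,7w+x$ of a word form its \emph{column} $x$. A \emph{packet} is a tuple of $7k$ words. A word or packet is \emph{presented in frame $y$} by presenting its column $x$, as one symbol, at time $yF+6w+x$.

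\paragraph{The controller.}
Once every $g$ steps we evaluate a circuit of size at most $u$, called the \emph{controller}. Lemma~\ref{lem:circuit} permits this because $g\ge u^2$. The controller passes its state to its next evaluation through a delay. It receives $O(1)$ bits from the finite control and returns $O(1)$ bits, which say what to copy where during the next $g$ steps.

\paragraph{Channels.}
A \emph{channel} has a set of positive offsets measured in frames, each with a \emph{label} in $[\lambda]$. A \emph{tag} is a subset of $[\lambda]$. In each frame the controller may write one packet with a tag and may issue one read with a tag.

\begin{lemma}\label{lem:channel}
A channel can be implemented with $16$ tracks and $16$ ports so that the following holds. Consider a read with tag $v$ in frame $y$, and an offset $D$ whose label is in $v$. Suppose that
\begin{itemize}
\item[(i)] a packet was written with tag $v$ in frame $y-D$; and
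\item[(ii)] for every offset $D'<D$, either nothing was written in frame $y-D'$, or the packet written there has tag $v$ and the label of $D'$ is not in $v$.
\end{itemize}
Then the read presents, in frame $y$, the packet of frame $y-D$. The reach is at most $F$ times the largest offset of the channel.
\end{lemma}

\begin{proof}
Put $e_v=gd_v<w$. Under tag $v$, give column $x$ the color $\chi_v(\lfloor x/g\rfloor)$. Colors are constant on runs of $g$ columns, so the controller can supply them. We use eight tracks, and a write puts each column on the track of its color. Each track has a port with the offsets
\[
D'F-5w+e_{v'}\qquad(D'\text{ an offset of the channel, }v'\text{ a tag containing its label}).
\]
To read column $x$, consult the port of its color at time $yF+w+x+e_v$. The pair $(D',v')$ points to time
\[
(y-D')F+6w+(x+e_v-e_{v'}),
\]
which lies in frame $y-D'$. The pair $(D,v)$ points to the desired column, and pairs with $D'>D$ give larger offsets. For every other pair, either nothing was written in the frame, or its packet has tag $v$ and $v'\ne v$. In the second case column $x+e_v-e_{v'}$, if it exists, has a different color by Lemma~\ref{lem:color}. So the cell is empty in both cases, and the port returns column $x$.

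It remains to remove the displacement $e_v$. Write each arriving column at once on a second set of eight tracks, again by color. Their ports have the offsets $5w-e_{v'}$ for all tags $v'$. At time $yF+6w+x$, the offset for $v'$ points into the same frame, at the place of column $x+e_{v'}-e_v$. By Lemma~\ref{lem:color}, only $v'=v$ finds a symbol on the track of column $x$.
\end{proof}

\subsection{The schedule}

We take the tapes to be two-way infinite, with the scanned cells marked and all heads starting at cell $0$. The input occupies cells $-n-1,\dots,-2$ of the first tape, and $\tm$ begins by walking to it. This adds $O(n)$ steps, and all visited cells lie in $[-2s,2s]$.

After a preliminary phase of $2\Lambda$ steps, described below, we number frames from $0$ again. \emph{Beat} $\tau$ consists of the $M$ frames starting at frame $M\tau$. A beat either \emph{runs}, advancing $\tm$ by $F$ steps, or \emph{stalls}. Let $p(\tau)\in\mathbb Z^k$ give the words that contain the heads at the start of beat $\tau$, with $p(\tau)=0$ for $\tau\le0$. Each coordinate changes by at most one per beat.

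An \emph{$\ell$-block} is an interval of $R^\ell$ words, and an \emph{$\ell$-tick} is an interval of $R^\ell$ frames. Both start at multiples of $R^\ell$.

\paragraph{Jobs and predictions.}
There is a \emph{job} $(\ell,\tau)$ for every level $0\le\ell<L$ and every integer multiple $\tau$ of $R^{\ell+1}$. Write $\tau_j=\tau+jR^\ell$. The job \emph{covers} the beats in $[\tau,\tau_R)$, and its \emph{round} $j\in[R]$ covers those in $[\tau_{j-1},\tau_j)$. For $\ell<L-1$, its \emph{parent} is the job of level $\ell+1$ that covers beat $\tau-1$. The job predicts that $p(\tau_j)$ will be
\[
z_j=p(\tau)+\frac jR\big(p(\tau)-p(\tau-R^{\ell+1})\big).
\]
Round $j$ is \emph{normal} if $\|z_i-p(\tau_i)\|_\infty\le R^\ell$ for all $i\le j$. Otherwise it is an \emph{emergency}.

\paragraph{Views and snapshots.}
The level-$\ell$ \emph{view} with center $z$ consists, on each tape, of the $\ell$-block containing word $\lfloor z\rfloor$ and the three blocks on either side. We call its $7k$ places \emph{lanes}. Let $V_\ell(\tau_j)$ have center $z_j$ if round $j$ is normal, and center $p(\tau_j)$ otherwise. When $R^L$ divides $\tau$, let $V_L(\tau)$ have center $p(\tau-R^L)$.

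The \emph{snapshot} $\Sigma_\ell(\tau)$ is the content of $V_\ell(\tau)$ at the start of beat $\tau$. If it is produced, it is presented in the $\ell$-tick that starts at frame $M\tau+\delta R^\ell$. The $r$-th frame of that tick carries the $r$-th word of each lane.

\begin{fact}\label{fact:views}
\begin{itemize}
\item[(a)] Every word changed during the beats in $[\tau-R^\ell,\tau)$ lies in $V_\ell(\tau)$.
\item[(b)] For a job $(\ell,\tau)$, the level-$\ell$ views with centers $z_j$ and $p(\tau_j)$ lie inside $V_{\ell+1}(\tau)$.
\item[(c)] If round $j$ is normal and a block of $V_\ell(\tau_j)$ belongs to $V_\ell(\tau_i)$ for some $1\le i<j$, then it belongs to $V_\ell(\tau_{j-1})$.
\end{itemize}
\end{fact}

\begin{proof}
The center of $V_\ell(\tau)$ is within $R^\ell$ of $p(\tau)$. So the view contains all words within $2R^\ell$ of $p(\tau)$, which gives (a). The centers in (b) are within $R^{\ell+1}$ of $p(\tau)$, and a view extends at most $4R^\ell\le R^{\ell+1}$ from its center. Part (c) holds because rounds $1,\dots,j$ are all normal and $z_1,\dots,z_j$ is monotone on each tape.
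\end{proof}

\paragraph{Busy ticks and dead jobs.}
For a job $(\ell,\tau)$, number the $\ell$-ticks so that tick $0$ starts at frame $M\tau$. Its \emph{span} consists of ticks $0,\dots,2RM-1$, that is, of $2R^{\ell+1}$ beats. For every job, whether or not it is executed, the following ticks are \emph{busy at level $\ell$}:
\begin{itemize}
\item the \emph{regular} ticks $\delta R+b$, $jM+\delta$ and $RM+\delta+jR$, for $0\le b<R$ and $j\in[R]$;
\item the \emph{emergency} ticks $jM+2,\dots,jM+\delta-1$, for each emergency round $j$.
\end{itemize}
Regular ticks make up a fraction $3/M$ of each period of $RM$ ticks.

Levels that are congruent modulo $11$ form a \emph{class}. If $m<\ell$ are in the same class, the span of a level-$m$ job has $2R^{m+10}\le R^\ell$ frames, so it is no longer than an $\ell$-tick.

A job is \emph{blocked} if, for some higher level $\ell$ of its class, its span meets an $\ell$-tick that is busy at level $\ell$ or immediately precedes such a tick. A job is \emph{dead} if it is blocked, if it starts before beat $0$, or if its parent is dead. Otherwise it is \emph{live}. Dead jobs neither read nor write. Beat $\tau$ runs exactly when all jobs covering it are live and the level-$0$ job covering beat $\tau-1$ is live.

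These definitions are not circular. An emergency in round $j$ is determined at the start of beat $\tau_j$, and every job that it blocks starts later, because tick $jM$ separates that moment from the ticks concerned. So it is known at the start of a job whether it is live, and at the start of a beat whether it runs.

\subsection{Moving the data}

A live job $(\ell,\tau)$ receives $\Sigma_{\ell+1}(\tau)$ in ticks $\delta R+b$, $0\le b<R$. Tick $\delta R+b$ carries sub-block $b$ of every lane. The job produces $\Sigma_\ell(\tau_j)$ in tick $jM+\delta$ for each $j\in[R]$. It \emph{reports} the changes in ticks $RM+\delta R+b$, which together form the $(\ell+1)$-tick of $\Sigma_{\ell+1}(\tau_R)$.

The job uses the routes of Table~\ref{tab:routes}. The level-$\ell$ offsets of a route are all the differences between target and source in its row, multiplied by $R^\ell$. Each receiving lane has its own copy of every route. Whole packets are sent, and the lane keeps the component it needs. There are two separate \rt{carry} routes, one for even $j$ and one for odd $j$.

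\begin{table}[h]
\centering
\caption{Routes of a job. Here $j\in[R]$, $0\le b<R$, $1\le a<j$ and $2\le e\le2R+1$. The last column gives the tick reached from the target by the offset with primed parameters.}\label{tab:routes}
\begin{tabular}{llll}
\toprule
Route & Source tick & Target tick & Tick reached by another offset\\
\midrule
\rt{plan} & $\delta R+b$ & $jM+\delta$ & $\delta R+b'+(j-j')M$\\
\rt{carry} & $(j-1)M+\delta$ & $jM+\delta$ & no other offset\\
\rt{fetch} & $\delta R+b$ & $jM+2+b$ & $\delta R+b+(j-j')M$\\
\rt{recall} & $(j-a)M+\delta$ & $jM+R+2+a$ & $(j-a')M+\delta+(a-a')$\\
\rt{hold} & $jM+e$ & $jM+\delta$ & $jM+e'$\\
\rt{gather} & $jM+\delta$ & $RM+\delta+jR$ & $j'M+\delta+(j-j')R$\\
\rt{sort} & $RM+\delta+jR$ & $RM+\delta R+b$ & $RM+\delta+j'R+(b-b')$\\
\bottomrule
\end{tabular}
\end{table}

On \rt{plan} and \rt{sort}, the $R^2=\lambda$ offsets of a level are distinct, and we label them by the pairs $(j,b)$. The other routes use arbitrary labels and always use the tag $[\lambda]$.

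\paragraph{Sending blocks down.}
The job writes $\Sigma_{\ell+1}(\tau)$ on \rt{plan} and \rt{fetch}. Fix a lane. By Fact~\ref{fact:views}(b), its block in the view centered at $z_j$ is a sub-block, say number $b_j$, of a block of $V_{\ell+1}(\tau)$. The lane's tag on \rt{plan} is $\{(j,b_j):j\in[R]\}$, which is known when the job starts. The job writes each snapshot it produces on \rt{recall}, on \rt{gather}, and on the \rt{carry} route of the next round, if there is one.

\paragraph{Producing a snapshot.}
Let $\beta$ be the block of $V_\ell(\tau_j)$ in a given lane. Let $i$ be the largest index with $1\le i<j$ and $\beta\in V_\ell(\tau_i)$, if there is one. The lane first obtains an \emph{old copy} of $\beta$ in tick $jM+\delta$.
\begin{itemize}
\item In a normal round it reads \rt{carry} if $i$ exists, in which case $i=j-1$ by Fact~\ref{fact:views}(c). Otherwise it reads \rt{plan}.
\item In an emergency round it reads \rt{recall} with $a=j-i$ if $i$ exists. Otherwise it reads $\beta$ from \rt{fetch}. It forwards the result through \rt{hold}.
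\end{itemize}
For $\ell\ge1$, the sub-blocks reported by job $(\ell-1,\tau_{j-1})$, if that job is live, replace those of the old copy as they pass. For $\ell=0$, the words computed in beat $\tau_{j-1}$, if it ran, replace the old ones.

\paragraph{Reporting.}
The job reads its $R$ snapshots from \rt{gather} and writes them on \rt{sort}. Fix a lane of $V_{\ell+1}(\tau_R)$. For each sub-block $b$ of its block, let $j_b$ be the last $j\in[R]$ such that $V_\ell(\tau_j)$ contains this sub-block, if there is one. The lane's tag on \rt{sort} is the set of the pairs $(j_b,b)$. It is known at the start of beat $\tau_R$, before the first write. When $j_b$ exists, the lane reports sub-block $b$ by reading \rt{sort} in tick $RM+\delta R+b$.

\paragraph{The bottom level.}
Given the state of $\tm$ and the packet $\Sigma_0(\tau)$, a multi-tape machine can compute in $O(F)$ steps the state and packet after $F$ steps of $\tm$, together with the change in $p$. By Fact~\ref{fact:pf} and Lemma~\ref{lem:circuit}, we can evaluate this map in $O(F\log^4F)$ steps, which is $o(M)$ frames by \eqref{eq:par}. The evaluation starts in frame $M\tau+\delta$ and so ends well before the next beat. A delay presents the new packet in frame $M(\tau+1)+\delta$. If the beat stalls, the result is ignored. When $\tm$ halts, we output its answer.

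\paragraph{The top level.}
Each tape is stored on $20$ loops of $\Lambda$ steps, with word $y$ presented in the frames congruent to $y$ modulo $MR^L$. These loops hold the cells in $[-10\Lambda,10\Lambda)$, which include all views.

Let $R^L$ divide $\tau$, and number $L$-ticks from frame $M\tau$. The snapshot $\Sigma_L(\tau)$ is produced in tick $\delta$ and kept on a loop of one tick. During ticks $\delta+1,\dots,\delta+M$, every stored $L$-block passes once. It is overwritten from $\Sigma_L(\tau)$ if it lies in $V_L(\tau)$. If it lies in $V_L(\tau+R^L)$, which is already known, it is then copied to a one-tick loop of its lane. These are the old copies for $\Sigma_L(\tau+R^L)$. In tick $\delta+M$ they are updated by the report of job $(L-1,\tau)$, if that job is live.

The first $\Lambda$ steps of the preliminary phase fill the loops with blanks, head marks and the input. The input reaches its columns through the $40$ delays $a\Lambda+(6-i)w$, where $a\in[5]$ and $0\le i<8$. The old copies for $\Sigma_L(0)$ are then collected by the procedure above with $\tau=-R^L$, without overwriting anything.

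\paragraph{Sharing the channels.}
For each route, lane and class we use two channels, numbered $0$ and $1$. Both have the offsets of that route for all levels of the class. The total number of channels is therefore $O(k)$.

For \rt{carry} and \rt{hold}, put $X_\ell=\emptyset$. For each other route, let $X_\ell$ be the set of frames in its source ticks, over all level-$\ell$ jobs, live or dead. This set consists of regular ticks and has period $R^{\ell+10}$. Define
\[
\pi(y)=\big|\{\ell\text{ in the class}:y\in X_\ell\}\big|\bmod2 .
\]
A packet sent in frame $y$ is written on channel $\pi(y)$, and its reader consults that channel.

A live job reads and writes only in busy ticks inside its span. Hence two levels of a class never use a channel in the same frame. By Table~\ref{tab:routes}, neither do two jobs of the same level.

\paragraph{Size of the controller and reach.}
The controller stores the time modulo $\Lambda$ and a few start-up flags. For each level $\ell$ it also stores the values of $p$ at the last $O(R)$ multiples of $R^\ell$, and whether the last two jobs are live. These $(\log s)^{O(1)}$ bits determine all the views, tags, parities and decisions above, in time $(\log s)^{O(1)}$. With Lemma~\ref{lem:color}, the controller has size $2^\lambda(\log s)^{O(1)}\le u$, as required. Every channel offset is less than $2MR^L$ frames, and every loop and signal has period at most $\Lambda$. After chaining the input delays, the reach is at most $s$.

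\subsection{Correctness}

\begin{claim}\label{claim:deliver}
Every read by a live job returns the packet written in the corresponding frame of its source tick.
\end{claim}

\begin{proof}
Let the job have level $\ell$, and let $y$ and $y^*$ be the source and target frames. Condition (i) of Lemma~\ref{lem:channel} holds by the choice of tags. For (ii), take an offset that points to a frame $y'$ with $y<y'<y^*$. Only levels in the class of $\ell$ matter.

The job is not blocked, so its span meets no busy tick of a higher level. Hence no higher level writes in frame $y'$, and $y,y'\notin X_m$ for $m>\ell$. Offsets of higher levels are longer than the span. Two cases remain.

\emph{The offset belongs to a lower level.} It is less than $R^\ell$, so $y'$ lies in the target tick or the tick before it. The target tick is busy, so every lower-level job whose span contains $y'$ is dead. By Table~\ref{tab:routes}, with $\delta=3R$, neither of these two ticks is a source tick of this route at level $\ell$. So nothing was written in frame $y'$.

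\emph{The offset belongs to level $\ell$.} This cannot happen on \rt{carry}. On \rt{hold}, the frame $y'$ lies in a later emergency tick of the same round. Lower levels are silent there, and the lane writes in only one tick per round, so nothing was written.

On the other routes $y\in X_\ell$ and $y'\equiv y\pmod{R^\ell}$. For $m<\ell$ the period of $X_m$ divides $R^\ell$, so $y'\in X_m$ if and only if $y\in X_m$. If $y'\notin X_\ell$, it follows that $\pi(y')\ne\pi(y)$. Whatever was sent in frame $y'$ then went to the other channel.

Suppose finally that $y'\in X_\ell$. The last column of Table~\ref{tab:routes} excludes this for \rt{fetch}, \rt{recall} and \rt{gather}, because $R^2<M$. For \rt{plan} it forces $j'=j$, and for \rt{sort} it forces $b'=b$. In both cases $y'$ is in another source tick of the same job, so its packet has the same tag. A \rt{plan} tag has only one label with a given $j$, and a \rt{sort} tag has at most one with a given $b$. Thus $(j',b')$ is not in the tag, and (ii) holds.
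\end{proof}

\begin{claim}
All top-level snapshots, all snapshots of live jobs and all reports are correct. Every running beat advances $\tm$ by $F$ steps.
\end{claim}

\begin{proof}
We use induction on time, together with Claim~\ref{claim:deliver}. A live job receives its input snapshot from its parent, which is live, or from the top level.

The old copy of a block $\beta$ in round $j$ comes from the last earlier snapshot of the job that contains $\beta$, or from the input snapshot if there is none. By Fact~\ref{fact:views}(a), $\beta$ did not change between that snapshot and the start of beat $\tau_{j-1}$. By the same fact, a report gives the final content of every sub-block of the receiving view that changed during the reporting job.

If $\ell\ge1$ and job $(\ell-1,\tau_{j-1})$ is live, its report therefore turns the old copy into the content at $\tau_j$. If that job is dead, all beats of round $j$ stalled, and the old copy is already correct. For $\ell=0$, the bottom-level evaluation plays the role of the report. The top level is handled in the same way, since by Fact~\ref{fact:views}(a) writing back $\Sigma_L(\tau)$ brings the stored tapes up to beat $\tau$.

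Finally, if beat $\tau$ runs, then the level-$0$ job covering beat $\tau-1$ is live and produces $\Sigma_0(\tau)$. This snapshot contains all cells that the next $F$ steps can visit.
\end{proof}

\subsection{Running time}

A stall changes the trajectory $p$ and may cause further wrong predictions. This feedback needs no separate analysis, because the estimate below holds for every trajectory of speed at most one.

\begin{claim}\label{claim:stall}
Let $s$ be large, and let $N\ge8R^L$ be a multiple of $R^L$. At most half of the beats $0,\dots,N-1$ stall.
\end{claim}

\begin{proof}
\emph{Stalls are close to busy ticks.} Let beat $\tau$ stall. Start from a dead job responsible for this, and follow parents until reaching a job that is blocked or starts before beat $0$. If this job has level $m$, it starts between beats $\tau-(R+\dots+R^{m+1})$ and $\tau$. Its span therefore contains beat $\tau$.

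Spans of jobs that start before beat $0$ end by beat $R^L\le N/8$. The span of a job blocked by a busy tick $T$ lies within ticks $T-2,\dots,T+1$ of the blocking level. Ticks congruent to $-1$, $0$ or $1$ modulo $M$ are never busy, so here $T$ lies within the first $N$ beats. Let $\rho$ be the fraction of these beats' frames that are busy at a level, summed over all levels. The stalled fraction is then at most $1/8+4\rho$. Regular ticks contribute at most $3L/M\le1/16$ to $\rho$. It suffices to show that emergency ticks contribute $o(1)$.

\emph{Few jobs have emergencies.} Call a job \emph{bad} if it has an emergency round. Jobs that start before beat $0$ are not bad. Fix a tape, and let $f(\tau)=p(\tau+1)-p(\tau)\in[-1,1]$ on that tape, for $0\le\tau<N$. Obtain $f_\ell$ by averaging $f$ over aligned intervals of $R^\ell$ beats. The differences $f_\ell-f_{\ell+1}$ are mutually orthogonal, so
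\begin{equation}\label{eq:energy}
\sum_{\ell\le L-3}\|f_\ell-f_{\ell+3}\|_2^2\le3\|f\|_2^2\le3N .
\end{equation}
For $\ell\le L-3$, call a level-$\ell$ round \emph{rough} if $|f_\ell-f_{\ell+3}|>1/(2R)$ on it for some tape. By \eqref{eq:energy}, the rough rounds of all levels have total length at most $12kR^2N$.

Take a level-$\ell$ job that is not the first in its aligned interval of $R^{\ell+3}$ beats. Suppose that neither it nor the preceding job has a rough round. The predicted velocity is the average of $f_\ell$ over the preceding job. It is then within $1/R$ of $f_\ell$ on every round of this job. Hence $\|z_j-p(\tau_j)\|_\infty\le jR^\ell/R\le R^\ell$ for all $j$, and the job is not bad.

So each bad job lies on one of the top two levels, is first among $R^2$ consecutive jobs, or can be charged to a rough round. A rough round is charged by at most two jobs, each $R$ times as long as the round. The total length of the bad jobs is therefore at most
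\[
\big(2+L/R^2+24kR^3\big)N .
\]
The emergency ticks of a job amount to at most a fraction $\delta/M=3R^{-8}$ of its length. Since $L\le R^9$, their contribution to $\rho$ is $O(1/R)$.
\end{proof}

The computation needs $O(t/F+1)$ running beats. By Claim~\ref{claim:stall}, it ends within $O(t/F+R^L)$ beats of $MF$ steps each. The total is $O(tM+\Lambda)$ steps, and Theorem~\ref{thm:step1} follows from \eqref{eq:par}. \qed

\section{Step II: Simulation of look-back machines by Transformers}

\begin{theorem}\label{thm:step2}
For every look-back machine there is a one-layer constant bit-size Transformer with the following property. For any offsets of reach at most $s$, there is a $\{0,1\}$-valued positional encoding under which the Transformer, with window $s$, simulates the machine at one token per step.
\end{theorem}

\begin{proof}
The token at position $i>n$ records the state after step $i$ and the contents of position $i$ on all tracks. A prompt token is interpreted as carrying the start state, its input bit if it has one, and otherwise empty cells. The embedding consists of a one-hot code of the token, a constant $1$, and zero scratch coordinates.

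Token $i$ is generated by the query at position $i-1$. An offset $d\le s$ therefore corresponds to distance $d-1$, which is inside the window. For a port with offset set $P$ we use two heads. They give position $i-d$ the scores
\[
2\cdot\mathbf 1[d\in P]+\mathbf 1[\text{the port's track is non-empty there}]
\qquad\text{and}\qquad
2\cdot\mathbf 1[d=\min P]+\mathbf 1[\text{the token is}\vdash].
\]
To realize such a score in head $h\ge1$, store its first indicator in coordinate $h$ of $\pos(d-1)$, and set coordinate $0$ of $\pos$ to zero. Let the key be the second indicator times $\boldsymbol e_0$, and let the query be the constant $2\boldsymbol e_h+\boldsymbol e_0$. Each head copies the code of the selected token to its own scratch coordinates. A sufficiently large constant dimension accommodates all of this.

The second head selects $\vdash$ exactly when $i-\min P\le0$, and in that case the port returns ``empty''. Otherwise the first head selects a position whose offset is in $P$. This is the most recent such position with a non-empty cell, if there is one, and a position with an empty cell if there is none. So the two heads determine the answer of the port.

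The next token is now a fixed function of a constant number of one-hot codes. For each combination of codes, use a ReLU unit that equals $1$ on that combination and $0$ on all others. These units write the code of the next token into scratch coordinates, which the output map reads. All numbers involved are bounded integers.
\end{proof}

Theorems~\ref{thm:step1} and~\ref{thm:step2} together prove Theorem~\ref{thm:main}.

\begin{remark}\label{rem:ties}
Set coordinate $0$ of $\pos(\Delta)$ to $(s-\Delta)/(2s)$ instead of zero. Then the position selected above is the unique maximizer, and all hidden states are unchanged. This version works under any tie-breaking rule. Its positional encoding and scores have $O(\log s)$ bits, while its parameters still have constant size.
\end{remark}

\section{A matching on-line lower bound}

In the \emph{replay task} of size $N$, the prompt encodes two strings $Z^1,Z^2\in\{0,1\}^N$, in any format whose length depends only on $N$. There follow $N$ commands from $\{1,2\}$. The answer to command $c$ is the first unused bit of $Z^c$. A two-tape TM solves this task in time and space $O(N)$.

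A Transformer obtains the next command by emitting a request token, after which the command is appended to its context. It emits the answers in order, as marked tokens. At most $\sqrt N$ received commands may be unanswered at any time. We call the Transformer \emph{data-oblivious} if the positions of requests and answers, and the position selected by every head at every token, depend only on the commands.

\begin{theorem}\label{thm:lower}
Fix a constant bit-size Transformer of any depth, and let its window and positional encoding depend arbitrarily on $N$. If it solves the replay task and is data-oblivious, then it uses $\Omega(N\log N/\log\log N)$ tokens after the prompt on some command sequence.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
Our construction attains this bound. Simulate, with $s=O(N)$, the TM that puts $Z^1$ and $Z^2$ on separate tapes and then executes one command per step. After the set-up, each running beat requests $F=N^{o(1)}$ commands in its first frame. The bottom-level circuit takes them as extra inputs, and its $F$ answers are emitted within the same beat. To make room for commands, the look-back machine and its input occupy every second position, with all offsets doubled. The other positions hold commands or dummies, and one more head recovers the state. The selected positions depend only on which cells are empty. This is determined by the motion of the heads, and hence by the commands.
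\end{remark}

\section{Conclusion and Future Directions}

Constant bit-size Transformers with a window of $s$ tokens simulate multi-tape TMs with slowdown $O(\log s/\log\log s)$. A simulation with constant slowdown, as asked for in \cite{efficient}, would have to fall outside the on-line, data-oblivious class of Theorem~\ref{thm:lower}.

We leave three questions open. (i) Does Theorem~\ref{thm:lower} hold, with the same bound, without data-obliviousness? (ii) Can an off-line simulation do better? (iii) Can sublogarithmic slowdown be reached with one positional encoding for all $s$?

\appendix

\section{Proofs of Lemmas \ref{lem:circuit} and \ref{lem:color}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
At a constant-factor cost in size, assume that fan-out is at most two, that the outputs are separate copy gates, and that there are exactly $Z_0$ inputs and $Z_0$ outputs, with $Z_0$ odd. Number the nodes topologically, with inputs first and outputs last. Each node will take $G$ consecutive steps, where $G=O(\log^3Z)$ is a power of two that depends only on the number of nodes.

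\emph{Inputs and outputs.} Keep the input on a loop of length $Z_0$. Since $G$ and $Z_0$ are coprime, $Z_0$ samples spaced $G$ steps apart see every entry once. Order the input nodes accordingly. Collect the outputs on a second loop in the same way, and then read that loop out.

\emph{Routing.} Consider a wire from node $i$ to node $j$, with $2^\kappa\le j-i<2^{\kappa+1}$. Choose an integer $0\le r<2^\kappa$ uniformly, independently for each wire, and put $r'=j-i-r$. Route the wire through the nodes
\[
i+(r\bmod2^b)\quad(b=0,\dots,\kappa),\qquad\text{then}\qquad j-(r'\bmod2^b)\quad(b=\kappa,\dots,0).
\]
Each move goes forward by zero or a power of two. Both residues are uniform, and at most two wires start or end at any node. So for each $b$, the expected number of visits to a given node is at most four. By a Chernoff bound and a union bound, some routing sends only $O(\log Z)$ wires through each node. Fix one, for instance by exhaustive search.

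Give every node $P=O(\log Z)$ consecutive \emph{slots}, where $P$ is a power of two. There is one slot for each visiting wire, and one for the gate, placed after its incoming wires and before its outgoing wires. Apart from the inputs, each used slot is computed from at most two earlier slots. Their distances belong to
\[
\{1,\dots,P-1\}\cup\{2^bP+e:\ 0\le b\le\log Z+O(1),\ |e|<P\}.
\]
List the distances that occur as $D_1,\dots,D_q$, so that $q=O(\log^2Z)$.

\emph{Execution.} Let $S$ be the least power of two exceeding $q$, and put $G=PS$. Slot $y\ge1$ is written at time $yS$ of the evaluation, on an otherwise empty track. Its port has the offsets $D_aS-a$ for $a\in[q]$. At time $yS-a$, only offset number $a$ points to a multiple of $S$, so the port returns slot $y-D_a$ whenever that slot has been written. Cells of earlier evaluations lie further back and do not interfere. A periodic signal tells the control which values to keep and which gate to apply.
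\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
A string in $[16]^\lambda$ agrees in at least $\lambda/2$ places with at most $2^\lambda16^{\lambda/2}=8^\lambda$ strings. So we can greedily choose $2^\lambda$ strings that pairwise agree in fewer than $\lambda/2$ places. They give sets $S_v\subseteq\{0,\dots,16\lambda-1\}$ of size $\lambda$, with $|S_v\cap S_{v'}|\le\lambda/2$ for $v\ne v'$. Put $Q=8\lambda$ and
\[
d_v=\sum_{i\in S_v}Q^i<u,\qquad \theta_v=\frac1{2\lambda}\sum_{i\in S_v}Q^{-i},\qquad \chi_v(x)=\lfloor8\theta_vx\rfloor\bmod8 .
\]
Expand $\theta_vd_{v'}$ as the sum of $Q^{i'-i}/(2\lambda)$ over $i\in S_v$ and $i'\in S_{v'}$. Terms with $i'>i$ are integers. Terms with $i'=i$ sum to $|S_v\cap S_{v'}|/(2\lambda)$. The remaining terms sum to at most $1/(2(Q-1))\le1/14$. Hence, for $v'\ne v$,
\[
\theta_v(d_v-d_{v'})\bmod1\ \in\ \big[\tfrac14-\tfrac1{14},\ \tfrac12+\tfrac1{14}\big].
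\]
This number is more than $1/8$ from every integer. On the other hand, $\chi_v(x)=\chi_v(x')$ implies that $\theta_v(x-x')$ is within $1/8$ of an integer. This proves the first assertion. The circuit looks up $S_v$ in a table and does arithmetic on numbers of $O(\lambda\log\lambda)$ bits.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Each head copies a single value vector. By induction on the layers, the hidden states therefore lie in a finite set that is independent of $N$. Suppose that every command sequence takes at most $hN$ tokens, where $1\le h\le\log N$ is an integer. We show that $h=\Omega(\log N/\log\log N)$. Let $Z=(Z^1,Z^2)$ be uniform.

\emph{The commands.} Put $K=\lceil\log^4N\rceil$ and $D=\lfloor\log N/(3\log K)\rfloor$. Form a complete $K$-ary tree of depth $D$ whose leaves are consecutive intervals of $32\lfloor N/(32K^D)\rfloor$ commands, starting with the first command. It covers at least $N/2$ commands, and the remaining ones are fixed arbitrarily. Give each internal node $I$ an independent uniform $\xi_I\in[-\frac1{4D},\frac1{4D}]$. Put $\rho_i=\frac12+\sum_{I\ni i}\xi_I\in[\frac14,\frac34]$. Command $i$ is $1$ exactly when $\lfloor\rho_1+\dots+\rho_i\rfloor>\lfloor\rho_1+\dots+\rho_{i-1}\rfloor$.

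For a node $J$, let $T_J$ be the token positions from its first command up to just before the first command after $J$, or up to the end if there is none. If $J$ has parent $I$, let $r_J$ count the head selections made from $T_J$ into the part of $T_I$ before $T_J$. A selection is counted for at most one node, so $\sum_Jr_J=O(hN)$. It suffices to show that each depth contributes $\Omega(N)$ to this sum in expectation.

Fix a depth at least one, and let its nodes have size $32B$. Cut both strings into blocks of $B$ bits. The first half of a node $J$ consumes a whole block of each string. Let $b^1(J)$ and $b^2(J)$ be the indices of the first such blocks. Both blocks are output within $T_J$, because $16B\ge\sqrt N$. The sum $b^1(J)+b^2(J)$ determines $J$.

Call $J$ \emph{short} if $|T_J|\le16h|J|$ and its parent $I$ has $|T_I|\le16h|I|$. At least three quarters of the nodes at this depth are short.

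\emph{The past supplies few pairs of blocks.} Fix a parent $I$ and all the $\xi$'s except $\xi_I$. This fixes the commands before $I$. For $0\le a<K$, let $\omega_a$ be the interval of $32h|J|$ positions that starts $16ah|J|$ positions after the start of $T_I$. For a short child $J$, the set $T_J$ lies in some $\omega_a$.

For each position of $\omega_a$, each head, and each of the finitely many possible queries, take the best candidate before $T_I$ in the run with $Z=0$. This gives a set of $O(hB)$ positions that does not depend on $\xi_I$. By data-obliviousness, for every $Z$ it contains every position before $T_I$ that is selected from $\omega_a$. Let $Y_a$ be the hidden states at these positions, as a function of $Z$. Its entropy is $O(hB)$.

Call a block \emph{heavy for $a$} if its mutual information with $Y_a$ is at least $B/2$. The blocks are independent, so $O(h)$ of them are heavy for $a$. Call a pair of blocks, one from each string, \emph{heavy} if both are heavy for the same $a$. There are $O(Kh^2)$ heavy pairs.

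The number of commands equal to $1$ before the $j$-th child of $I$ is the floor of a variable that is uniform on an interval of length $16(j-1)B/D$. For $j>K/2$, the index $b^1$ of that child therefore takes any given value with probability $O(D/K)$. A pair determines its child. So the expected number of children with $j>K/2$ whose pair $(b^1,b^2)$ is heavy is $O(h^2D)=o(K)$. In expectation, at least a fraction $\frac34-\frac12-o(1)$ of the nodes at this depth are thus short and have a pair that is not heavy.

\emph{Counting selections.} Fix all commands and such a node $J$, with $T_J\subseteq\omega_a$. One of its two blocks is not heavy for $a$, so it has entropy more than $B/2$ given $Y_a$. The tokens of $T_J$ reveal this block. They are determined by $Y_a$ and the hidden states at the positions counted by $r_J$, which have $O(r_J)$ bits. Hence $r_J=\Omega(B)=\Omega(|J|)$. Summing over all nodes and all $D$ depths gives $hN=\Omega(DN)$.
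\end{proof}

\end{document}
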